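# On the parameter sets for which hybrid models of gene regulatory networks admit piecewise quadratic Lyapunov functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a piecewise affine gene network whose production rates range over a polytope with $L$ vertices, while its state transition graph stays fixed. We ask which subsets of the parameter simplex can be the set where a strict Lyapunov function, quadratic on each regulatory domain, exists. This set is always semialgebraic, and we prove that every relatively open semialgebraic set occurs. Two genes, unit degradation rates and an arbitrarily small polytope suffice, provided the number of thresholds is unrestricted. At every parameter outside the prescribed set, the network has a periodic solution. It follows that robust existence is hard for the universal theory of the reals, already for two genes. When robust existence holds, a Lyapunov function that is polynomial in the parameters may need degree exponential in $L$.

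## I. INTRODUCTION

The rates of a gene regulatory network (GRN) are seldom known precisely. Piecewise affine models are useful in this situation, because their state transition graph (STG) is constant on large parameter regions [5], [6]. The graph does not settle convergence, however, and bifurcations can occur while it stays the same [7].

Pasquini and Angeli supplemented the STG with piecewise quadratic Lyapunov functions (PWQ-LFs), computed through linear matrix inequalities (LMIs) [2], [3]. In [1] they took the convex combinations $\sigma^\lambda$ of $L$ extremal networks, assumed a common STG, and gave two sufficient conditions for every $\sigma^\lambda$ to have a PWQ-LF. One yields a function independent of $\lambda$, the other a function linear in $\lambda$. Robust convergence results followed in [4]. These works do not describe the set of all $\lambda$ for which a PWQ-LF exists. We call it the *Lyapunov set* and ask what shapes it can have.

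Linear theory suggests that a small state dimension should restrict the answer. Stability of a polytope of $n\times n$ matrices can be decided on faces whose dimension is bounded in terms of $n$ [8]. A stable polytope has a quadratic Lyapunov function of degree less than $n(n+1)/2$ in $\lambda$, whatever $L$ is (see [9]). The NP-hardness theorem of [10] lets $n$ grow.

We show that GRNs with arbitrarily many thresholds behave differently already for $n=2$. With strict decrease required of the PWQ-LF, we prove the following.

- A relatively open subset of the simplex is a Lyapunov set if and only if it is semialgebraic (Theorem 1).
- Deciding whether the Lyapunov set is the whole simplex is $\forall\mathbb R$-hard, even if it is known to contain every proper face (Theorem 2).
- There are polytopes with $O(L^3)$ thresholds for which PWQ-LFs polynomial in $\lambda$ exist, but all have degree $2^{\Omega(L)}$ (Theorem 3).

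The first result is a universality theorem in the sense of Mnëv [13]. Its proof makes a trajectory run an arithmetic program on one register, an idea related to the programs of Ben-Or and Cleve [14]. The main difficulty is to obtain a quadratic certificate on one fixed partition, however close $\lambda$ is to the onset of oscillations.

Lower bounds on the degree in the *state* are known for other classes of systems [11], [12]. As in [12], we use reachability to force the signs of differences of Lyapunov values. We combine this with repeated squaring, as used in [15], and a dominant-monomial argument of Newton polygon type.

Sections II and III fix the notation and the model, and Section IV states the problem and its answer. Sections V and VI contain the construction. Section VII proves the two lower bounds, Section VIII gives examples, and Section IX concludes.

## II. NOTATION AND MATHEMATICAL BACKGROUND

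Let $S_L=\{\lambda\in\mathbb R^L_+:\sum_k\lambda_k=1\}$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. A set is *semialgebraic* if it is a finite Boolean combination of sets $\{p\ge0\}$.

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to the real solvability of systems of integer polynomial equations and inequalities. The class $\forall\mathbb R$ consists of their complements, and it contains coNP.

We use three known facts.

**(F1)** A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic [16, Sec. 2.2].

**(F2)** A closed semialgebraic set is a finite union of sets $\{p_1\ge0,\dots,p_m\ge0\}$ [16, Thm. 2.7.2].

**(F3)** It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $w_i=1$, $w_i+w_j=w_l$ and $w_iw_j=1$ has a solution in $[1/2,2]^k$ [17].

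## III. PIECEWISE AFFINE MODEL OF A GRN

Following [1], [5], the concentrations obey
$$\dot x=f(x)-Cx,\qquad x\in\mathbb R^n_+,$$
where $C$ is diagonal with positive diagonal entries. Finitely many thresholds on each axis divide the orthant into *domains*. A domain is *regulatory* if no coordinate is at a threshold, and *switching* otherwise.

On a regulatory domain $D$, the production rate is a constant vector $f_D\ge0$. Any choice of these vectors can be written as a nonnegative combination of products of step functions. Solutions are those of the Filippov inclusion [18]
$$\dot x\in H(x)=\operatorname{conv}\{f_D-Cx:\ D\text{ regulatory},\ x\in\overline D\}.$$

The STG has an edge between distinct domains, $D\to D'$, if some solution goes from $D$ to $D'$ within $D\cup D'$. A switching domain is *sliding* if $H(x)$ contains a vector tangent to it at its points $x$. For a one-point domain this means $0\in H(x)$.

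**Definition 1.** A *PWQ-LF* is a family of polynomials $V_D$ of degree at most two, one for each regulatory domain, with two properties.

**(L1)** If a switching domain $D'$ is sliding or lies on a cycle of the STG, then all $V_D$ with $D'\subset\overline D$ coincide on $D'$.

**(L2)** Suppose $D'\subset\overline D$ is regulatory or sliding, $x\in D'$, and $v\in H(x)$ is nonzero and tangent to $D'$. Then $\nabla V_D(x)\cdot v<0$. ∎

**Remark 1.** These are the continuity and monotonicity requirements used in [1], with strict decrease added to exclude $V\equiv0$.

For $n=2$, such a function also solves the single-system LMIs recalled in [1]. Indeed, the homogenization cone of a planar domain has at most four extreme rays. A copositive matrix of order at most four is the sum of a positive semidefinite matrix and an entrywise nonnegative one [19]. ∎

## IV. PROBLEM FORMULATION

Given production functions $f^1,\dots,f^L$, consider the polytope of systems
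$$\sigma^\lambda:\quad\dot x=\sum_{k=1}^L\lambda_kf^k(x)-Cx,\qquad\lambda\in S_L.$$
We keep the standing hypothesis of [1].

**Assumption 1.** Neither the thresholds nor the STG of $\sigma^\lambda$ depend on $\lambda$. ∎

**Problem 1.** Determine which sets can arise, under Assumption 1, as the Lyapunov set
$$\Lambda=\{\lambda\in S_L:\sigma^\lambda\text{ has a PWQ-LF}\}.\qquad∎$$

For $n=1$ we always have $\Lambda=S_L$, since $V(x)=-\int_0^x(f(y)-Cy)\,dy$ is a PWQ-LF. The first nontrivial dimension is therefore two.

**Theorem 1.**

(a) Under Assumption 1, $\Lambda$ is semialgebraic, for any $n$ and $C$.

(b) Let $U\subseteq S_L$ be relatively open and semialgebraic. There is a polytope with $n=2$ and $C=I$, satisfying Assumption 1, such that:

- for $\lambda\in U$, the system $\sigma^\lambda$ has a PWQ-LF and each of its solutions converges to an equilibrium;
- for $\lambda\notin U$, it has a nonconstant periodic solution and no PWQ-LF.

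The extremal systems can be chosen to differ only in the production of the second protein, and by an arbitrarily small amount.

Part (a) follows from (F1). The cycles of the STG are fixed, so (L1) and (L2) are first-order conditions on $\lambda$ and the finitely many coefficients of the $V_D$. The next two sections prove (b).

## V. EVALUATING A POLYNOMIAL INSIDE ONE CELL

Let $\rho=21/2$. On the unit square, consider
$$\dot\xi=\rho-\xi,\qquad\dot\eta=\rho+b-\eta.\tag{1}$$
For $b=0$, the solution from the origin follows the diagonal.

Fix an odd integer $q$ and draw the thresholds $\xi=\alpha_i=i/q$ and $\eta=\theta_i=(i+\frac13)/q$. None of them equals $1/2$. In the column $\alpha_i<\xi<\alpha_{i+1}$, $0\le i<q$, the diagonal meets two boxes: $D_i^-$ below $\theta_i$ and $D_i^+$ above it. On every other box,
$$|\eta-\xi|\ge\frac1{3q}.\tag{2}$$
We set $b=b_i^\pm(\lambda)$ on $D_i^\pm$ and $b=0$ elsewhere.

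**Lemma 1.** Let $p(\lambda)$ have degree at most $d$, let $q\ge2+(4d+1)\binom{L+d}{d}$ be odd, and let $\varepsilon>0$. There are affine functions $b_i^\pm$, bounded by $\varepsilon$ on $S_L$ and zero for $i=0$ and $i=q-1$, such that the following hold for every $\lambda\in S_L$.

(a) The solution from the origin leaves through the open top side if $p(\lambda)>0$, through $(1,1)$ if $p(\lambda)=0$, and through the open right side if $p(\lambda)<0$.

(b) There is a function $h=B(\eta)-A(\xi)$ that vanishes along this solution, where $A$ and $B$ are continuous, strictly increasing and affine between thresholds. It satisfies $|h-(\eta-\xi)|<1/2$, and $h\dot h\le0$ in every box.

For fixed $d$ and rational data, the $b_i^\pm$ are computable in time polynomial in $q$ and the sizes of $p$ and $\varepsilon$.

*Proof.* We may assume $\varepsilon\le\varepsilon_0/q^2$, where $\varepsilon_0<1/3$ is an absolute constant fixed below. Suppose $|b|\le\varepsilon$. Since $\frac{d}{dt}(\eta-\xi)=b-(\eta-\xi)$, the solution from the origin has $|\eta-\xi|\le\varepsilon$. By (2), it visits $D_0^-,D_0^+,D_1^-,\dots,D_{q-1}^+$ in this order.

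*The action of one column.* Put $s=1/(\rho-\xi)$ and $u=(\eta-\xi)s$. Then $\dot s=s$ and $du/ds=b$. The quantity $u$ is our register.

In column $i$, let $s^-$ and $s^+$ be the entry and exit values of $s$, and put
$$\omega=\rho-\theta_i,\qquad\mu^-=1-\omega s^-,\qquad\mu^+=\omega s^+-1,\qquad\ell^\pm=1+b_i^\pm/\omega.$$
Then $0<\mu^\pm<1$ and $\mu^-+\mu^+\ge1/(\rho q)$.

The quantity $(\eta-\theta_i)s=u+\omega s-1$ rises from $u_{\rm in}-\mu^-$ to $0$, with $s$-derivative $\omega\ell^-$. It then rises to $u_{\rm out}+\mu^+$, with $s$-derivative $\omega\ell^+$. The two increments of $s$ add up to $(\mu^-+\mu^+)/\omega$, which gives
$$\frac{u_{\rm out}-\mu^+(\ell^+-1)}{\ell^+}=\frac{u_{\rm in}+\mu^-(\ell^--1)}{\ell^-}.\tag{3}$$

Let $a$ and $\ell$ be affine in $\lambda$, with $a$ and $\ell-1$ small. Equation (3) provides three exact operations.

- *Add $a$.* Take $\ell^-=\ell^+=1+a/(\mu^-+\mu^+)$. Here $|b|\le\rho^2q|a|$.
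- *Multiply by $\ell$.* Take $(\ell^-,\ell^+)=(1,\ell)$, and use the next column to add $-\mu^+(\ell-1)$.
- *Divide by $\ell$.* Take $(\ell^-,\ell^+)=(\ell,1)$, and use the preceding column to add $-\mu^-(\ell-1)$.

*The program.* For $0<\tau\le1$, put $\ell_k=1+\tau\lambda_k$. Substituting $\lambda_k=(\ell_k-1)/\tau$ gives
$$\tau^dp(\lambda)=\sum_{|\nu|\le d}\beta_\nu\,\ell_1^{\nu_1}\cdots\ell_L^{\nu_L},\qquad|\beta_\nu|\le2^d\|p\|_1.$$
For each $\nu$, divide by the factors of the monomial one at a time, add $\tau\beta_\nu$, and multiply by the same factors. This takes at most $4d+1$ columns and adds $\tau\beta_\nu\ell_1^{\nu_1}\cdots\ell_L^{\nu_L}$ to $u$. Leave the remaining columns, including the first and the last, unperturbed.

All perturbations are bounded by $\rho^2q\tau(1+2^d\|p\|_1)$. Choose $\tau$ to make this number equal to $\varepsilon$. The register starts at $0$ and equals $\tau^{d+1}p(\lambda)$ in the last column. This proves (a) and the claim about computation.

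*The function $h$.* Inside a box, the solution lies on a straight line through the focal point $(\rho,\rho+b)$. Its slope $\gamma_i^\pm=(\rho+b-\eta)/(\rho-\xi)$ in $D_i^\pm$ satisfies $|\gamma_i^\pm-1|\le\varepsilon$.

Set $A(0)=B(0)=0$ and $B'=1$ in the lowest row. Then impose $A'=\gamma_i^\pm B'$ in $D_0^-,D_0^+,D_1^-,\dots$ successively. Each box introduces exactly one new column or row, so this defines $A$ and $B$ consistently. By construction, $h$ vanishes along the solution.

In $D_i^\pm$, the affine expression of $h$ vanishes on the whole line, and hence at the focal point. Therefore $\dot h=-h$ throughout that box.

Each slope of $A$ and $B$ is a product of at most $2q$ factors $(\gamma_i^\pm)^{\pm1}$, so it equals $1+O(q\varepsilon)$. Thus, with absolute implied constants,
$$h=\eta-\xi+O(q\varepsilon),\qquad\dot h=-(\eta-\xi)+O(q\varepsilon).\tag{4}$$
Choose $\varepsilon_0$ so that both errors are less than $1/(3q)$. By (2), $h\dot h<0$ in all the remaining boxes. ∎

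We call this square a *gate* for $p$.

## VI. NETWORKS WITH A PRESCRIBED LYAPUNOV SET

By (F2), after padding with constant polynomials, we can write
$$S_L\setminus U=\bigcup_i\{\lambda\in S_L:\ p_{i1}(\lambda)\ge0,\dots,p_{im}(\lambda)\ge0\}.\tag{5}$$
Each term of this finite union will be represented by a ring containing $m$ gates. When discussing one ring, we omit the index $i$.

### A. The network

Write $[i,j]$ for the open unit cell with lower left corner $(i,j)$. Giving a cell with centre $c$ the *direction* $v$ means giving it the production vector $c+10v$. Its dynamics is then
$$\dot x=10v+(c-x),\qquad\|c-x\|_\infty\le\tfrac12.\tag{6}$$

Put $r=2m$. A ring consists of the following cells, where $1\le j\le m$ unless stated otherwise.

| Name | Cells | Direction |
|---|---|---|
| $F_j$, $0\le j\le m$ | $[2j,2j]$ | $(0,1)$ |
| $Q_j$ | $[2j-1,2j-1]$ | $(1,1)$ |
| $W_j$ | $[2j-2,2j-1]$ | $(2,-1)$ |
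| $G_j$ | $[2j-1,2j-2]$ | $(-1,1)$ |
| $N_j$ | $[2j-1,2j]$ | $(1,0)$ |
| $E_j$ | $[2j,2j-1]$ | $(0,0)$ |
| right lane | $[r,r+1]$, $[r,r+2]$ | $(0,1)$ |
| top lane | $[i,r+3]$, $-2\le i\le r$ | $(-1,0)$ |
| left lane | $[-3,i]$, $1\le i\le r+3$ | $(0,-1)$ |
| bottom lane | $[i,0]$, $-3\le i\le-1$ | $(1,0)$ |

```
 7 |  v   <   <   <   <   <   <   <
 6 |  v   .   .   .   .   .   .   ^
 5 |  v   .   .   .   .   .   .   ^
 4 |  v   .   .   .   .   .   N2  F2
 3 |  v   .   .   .   .   W2  Q2  E2
 2 |  v   .   .   .   N1  F1  G2
 1 |  v   .   .   W1  Q1  E1
 0 |  >   >   >   F0  G1
   +---------------------------------
     -3  -2  -1   0   1   2   3   4
```
*Fig. 1. The ring for $m=2$. Dots mark the enclosed cells.*

Associate with the ring the point $z=(-1,r+2)$. Give the enclosed cells the direction
$$\big(2\operatorname{sgn}(c_1-z_1),\ \operatorname{sgn}(c_2-z_2)\big).$$
Place the rings side by side, shifted by multiples of $(2r+10,0)$. Give every remaining cell the direction $-\big(\operatorname{sgn}(c_1-z_1),\operatorname{sgn}(c_2-z_2)\big)$, where $z$ is the nearest of the associated points.

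Let $\mathcal K$ be the union of the closed ring cells. On each component of its complement the dynamics is decoupled: $\dot x_i$ depends only on $x_i$.

In local coordinates $(\xi,\eta)\in[0,1]^2$, the dynamics of $Q_j$ is (1) with $b=0$. Replace it by a gate for $p_j$, using the same $q$ in all gates. The new thresholds extend across the plane, but the vector field changes only inside the gates. Write $o_j=(2j-1,2j-1)$ for the origin of $Q_j$, and set $o_{m+1}=o_1$.

To obtain finitely many thresholds, take an integer rectangle containing $\mathcal K$ with a margin of two cells. Keep only the lines that meet its interior, and extend the outermost cells with their production vectors unchanged. This preserves the signs of their velocities.

Finally, translate all thresholds and production vectors by one large vector, to make them positive. Since $C=I$, this only translates the dynamics, and we continue to use the original coordinates. The production function is affine in $\lambda$, so the systems form a polytope as in Section IV.

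### B. Transitions and sliding modes

**Lemma 2.**

(a) Every $\sigma^\lambda$ has the STG of the network with all $b_i^\pm=0$.

(b) No domain in $\partial\mathcal K$, or in the open wall between $Q_j$ and $E_j$, is sliding or lies on a cycle.

(c) The only sliding domains in $\mathcal K$ are the top side of $F_{j-1}$, where $\dot\xi>0$, and the bottom side of $F_j$, where $\dot\xi=\frac12-\xi$, for $1\le j\le m$.

(d) If $p_j(\lambda)<0$, every solution from $o_j$ enters $E_j$ and stays there. If $p_j(\lambda)\ge0$, some solution goes from $o_j$ to $o_{j+1}$, and every PWQ-LF of $\sigma^\lambda$ satisfies
$$V(o_j)>V(o_{j+1}).\tag{7}$$

*Proof.* (a) The closures of the perturbed boxes lie in the open gates, where both components of every velocity are positive. There, each box has edges to its top side, right side and upper right corner. It receives edges from its bottom side, left side and lower left corner. There are no other edges, whatever the perturbation. Away from these closures, $H$ is unchanged.

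(b) By (6), the velocity of a cell points strictly outward on a closed side if $v$ has a positive component along the outer normal. Otherwise it points strictly inward.

By the table, every outward side of a ring cell is shared with another ring cell. By the choice of $z$, every side that a non-ring cell shares with a ring is outward for the non-ring cell. So all admissible velocities point strictly into $\mathcal K$ wherever $\partial\mathcal K$ is straight. The same holds at convex corners, where the three non-ring cells have the same direction.

At each reentrant corner, one velocity component has the same sign in all four cells.

| Reentrant corner | Common sign |
|---|---|
| upper left of each $Q_j$ and each $F_j$ | $\dot x_1>0$ |
| lower right of $Q_j$, and $(r,r+3)$ | $\dot x_2>0$ |
| lower right of $F_j$ for $0<j<m$, and $(-2,r+3)$ | $\dot x_1<0$ |
| $(-2,1)$ | $\dot x_2<0$ |

In each case, the half-plane that a solution enters is locally covered by ring cells. The half-plane it comes from contains only one ring cell, whose velocity points away from its side on $\partial\mathcal K$. Hence the corner cannot be reached from $\operatorname{int}\mathcal K$.

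Thus a solution on $\partial\mathcal K$ enters $\operatorname{int}\mathcal K$ at once and never leaves it. Likewise, the wall between $Q_j$ and $E_j$ is crossed at once into the positively invariant cell $E_j$. Both $\operatorname{int}\mathcal K$ and $E_j$ are unions of domains, so (b) follows.

(c) The table and (6) show that every wall between ring cells is crossed transversally, with two exceptions. The wall between $F_{j-1}$ and $W_j$ is attracting, with sliding velocity $\dot\xi=\frac{21}2-\xi$. The wall between $E_j$ and $F_j$ is repelling, with $\dot\xi=\frac12-\xi$.

The thresholds of Section V create no sliding. Inside a gate both velocity components are positive. In the other cells the focal coordinates lie in $\mathbb Z+\frac12$, which these thresholds avoid.

The lattice points in $\operatorname{int}\mathcal K$ are $(2j,2j)$ and $o_j$. At the former, all four velocities have $\dot x_1>0$. At $o_j$, the velocities of $F_{j-1},W_j,G_j,Q_j$ are
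$$\tfrac12(-1,19),\quad\tfrac12(39,-19),\quad\tfrac12(-19,19),\quad\tfrac12(21,21),\tag{8}$$
and all satisfy $2\dot x_1+3\dot x_2>0$. So neither point is sliding.

(d) A solution from $o_j$ increases $2x_1+3x_2$, so it cannot move into $\overline{F_{j-1}}$. It cannot enter $W_j$, where $\dot x_1>0$, or $G_j$, where $\dot x_2>0$. It is therefore the solution of Lemma 1, and it enters $E_j$ if $p_j<0$.

If $p_j>0$, it passes through $N_j$ into $F_j$. If $p_j=0$, it can be continued from $(2j,2j)$ into $F_j$. For $j<m$, it then reaches the top of $F_j$ and slides to $o_{j+1}$. For $j=m$, it follows the four lanes to $F_0$ and slides to $o_1$.

In the unperturbed network every gate can be passed in this way. By (a), the STG of $\sigma^\lambda$ therefore contains a path from $o_{j+1}$ back to $o_j$. So the finitely many domains visited by our solution lie on cycles. Along it, $V$ is continuous by (L1) and strictly decreasing by (L2), which gives (7). ∎

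### C. Continuity constraints

Fix $\lambda\in U$. By (5), each ring has an index $j_*$ with $p_{j_*}(\lambda)<0$. Let $h_j$ be the function of Lemma 1 for $Q_j$. The function $h_{j_*}$ vanishes at a point of the open right side and increases with $\eta$, so $h_{j_*}(1,1)>0$. Set
$$\kappa_{j_*}=\frac{9m+12}{h_{j_*}(1,1)^2},\qquad\kappa_j=0\quad(j\ne j_*).$$
Define $a_0=0$ and $a_j=a_{j-1}-5+\kappa_jh_j(1,1)^2$, so that $a_m=2r+12$. The term $\kappa_{j_*}h_{j_*}^2$ will restore, across one gate, the total drop of $V$ around the ring.

In the local coordinates of each cell, and with $M>0$ to be chosen, define
$$\begin{aligned}
V_{F_j}&=a_j+\xi^2-\xi-\eta-2\xi\eta,\\
V_{Q_j}&=a_{j-1}-3-\xi-\eta+\kappa_jh_j^2,\\
V_{N_j}&=V_{Q_j}(\xi,1)-\eta,\\
V_{W_j}&=V_{F_{j-1}}(\xi,1)+V_{Q_j}(0,\eta)-(a_{j-1}-3)+M(1-\xi)\eta,\\
V_{G_j}&=V_{Q_j}(\xi,0)+V_{F_{j-1}}(1,\eta)-(a_{j-1}-3)+M\xi(1-\eta),\\
V_{E_j}&=a_j+\xi^2-\xi+M(\eta^2-\eta).
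\end{aligned}$$

On the lanes, with $\xi=x_1-r$, define
$$V=\begin{cases}
2r+11+\xi^2-3\xi+(x_2-r-1)(2\xi-3)&\text{right lane},\\
2+x_1+x_2+\max(\xi,0)^2&\text{top lane},\\
-2-x_1+x_2&\text{left lane},\\
-x_1-x_2&\text{bottom lane}.
\end{cases}$$
On the enclosed cells put $V=-\|x-z\|_1$. On the exterior of the rings put $V=\min_z\|x-z\|_1$.

This function has degree at most two on every regulatory domain. Since $h_j(0,0)=0$, we have
$$V_{F_{j-1}}(1,1)=V_{Q_j}(0,0)=a_{j-1}-3,\qquad V_{Q_j}(1,1)=V_{F_j}(0,0)=V_{E_j}(0,1)=a_j.$$
Substitution now shows that the formulas agree on every wall between ring cells, except the wall between $Q_j$ and $E_j$. The agreement between $F_m$ and the right lane uses $a_m=2r+12$. All discontinuities thus lie in the domains of Lemma 2(b), and (L1) holds.

### D. Decrease in regulatory domains

In $Q_j$, Lemma 1(b) gives $\dot V\le-\dot\xi-\dot\eta\le-18$.

In $F_j$, $N_j$ and the lanes, the derivative of $V$ along the direction $v$ is at most $-1$. For $N_{j_*}$ this holds because $h_{j_*}(\xi,1)$ is positive and decreasing in $\xi$. The transversal derivative is at most $3$ in absolute value. By (6), $\dot V\le-\frac{19}2+\frac32<0$.

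In $W_j$ and $G_j$, the terms not involving $M$ have bounded time derivative. Their gradients at $o_j$ are $(-1,-1)$ and $(-1,-3)$ respectively. By (8), this derivative equals $-10$ and $-19$ at $o_j$, so it is negative nearby. The products multiplying $M$ have derivative at most $-\frac{19}2\|x-o_j\|_1$. Hence $\dot V<0$ in both cells once $M$ is large.

In $E_j$ we have $\dot V=-2\dot\xi^2-2M\dot\eta^2$.

Outside $\mathcal K$, the function $V$ is a sum of a function of $x_1$ and a function of $x_2$. Each strictly decreases whenever its coordinate moves.

### E. Decrease in switching domains

The last observation also covers the sliding domains outside $\mathcal K$, since the dynamics there is decoupled. Inside $\mathcal K$, only the two walls of Lemma 2(c) remain.

On the top of $F_{j-1}$ we have $\dot V=(2\xi-3)\dot\xi<0$. On the bottom of $F_j$ we have $\dot V=(2\xi-1)\dot\xi=-2\dot\xi^2$. This proves (L2).

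### F. Proof of Theorem 1(b)

Assumption 1 is Lemma 2(a). The extremal systems differ only through the $b_i^\pm$, which are arbitrarily small.

Let $\lambda\notin U$. Some ring has $p_j(\lambda)\ge0$ for all $j$. The solutions of Lemma 2(d) join into a periodic one, and summing (7) over $j$ excludes a PWQ-LF.

Let $\lambda\in U$. We have constructed a PWQ-LF, and it remains to prove convergence. A solution that never meets $\mathcal K$ has bounded, monotone coordinates, so it converges.

By the crossings described in Lemma 2, a solution in $\mathcal K$ eventually reaches some $o_j$, enters some $E_j$, or stays on a repelling wall. In the last two cases it converges. From $o_j$, the next gate origin it can reach is $o_{j+1}$, and from $o_{j_*}$ it enters $E_{j_*}$. So every solution converges. Its limit is an equilibrium, because $H$ is upper semicontinuous with compact convex values. ∎

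**Remark 2.** Theorem 1(b) remains true if sink domains are omitted from Definition 1, as in [1]. It also remains true if upward jumps of $V$ along solutions are forbidden.

For the second claim, note that $V_{Q_j}(1,\eta)-a_j$ is Lipschitz and vanishes at $\eta=1$. It is positive at $\eta=0$, because $|h_j(1,0)|>|h_j(1,1)|$. Hence $V_{E_j}(0,\eta)\le V_{Q_j}(1,\eta)$ for large $M$. It then suffices to add a large constant to $V$ outside $\mathcal K$. ∎

**Remark 3.** If all $p_j(\lambda)$ in a ring are positive, its periodic solution is an attracting limit cycle. By transversality, nearby solutions also leave each gate through the top. They then merge with the cycle on an attracting wall. ∎

## VII. LOWER BOUNDS FOR ROBUST CONDITIONS

### A. Deciding robust existence

We encode a polytope by its rational thresholds and the table of rational vectors $f_D^k$.

**Theorem 2.** Deciding whether $\Lambda=S_L$ is $\forall\mathbb R$-hard. This holds even for polytopes with $n=2$ and $C=I$ that are known to satisfy Assumption 1 and to have every proper face of $S_L$ contained in $\Lambda$.

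*Proof.* Take an instance of (F3) in $k$ variables. Put $L=k+1$ and $w_i=2L\lambda_i$ for $i\le k$. Each $w\in[1/2,2]^k$ corresponds to a point in the relative interior of $S_L$.

Build one ring with gates for $w_i-\frac12$, for $2-w_i$, and for $\pm e$ for each equation $e=0$. Here $d=2$ and $q=O(L^2)$, so the construction takes polynomial time. By Section VI, $S_L\setminus\Lambda$ corresponds exactly to the solution set of the instance. ∎

LMI feasibility belongs to $\exists\mathbb R$. Hence no LMI constructible in polynomial time is necessary and sufficient for $\Lambda=S_L$, unless $\exists\mathbb R=\forall\mathbb R$.

### B. Degree in the parameters

**Theorem 3.** For every $L\ge5$ there is a polytope with $n=2$ and $C=I$ that satisfies Assumption 1, has $O(L^3)$ thresholds and rational data of size polynomial in $L$, and has the following properties.

(a) There are PWQ-LFs $V^\lambda$ of $\sigma^\lambda$, for all $\lambda\in S_L$, whose coefficients are polynomials in $\lambda$.

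(b) Every such family has degree at least $2^{(L-7)/5}-2$ in $\lambda$.

*Proof.* Put $k=L-4$. Name the affine coordinates $2L\lambda_i-1$, $i<L$, as $X,Y,Z_0,\dots,Z_k$. Every point of $[-1,1]^{L-1}$ corresponds to a point of $S_L$.

Build one ring whose first three gates are for
$$p_1=X,\qquad p_2=Y,\qquad p_3=-XY-Z_k.$$
Its remaining gates are for $\pm(Z_0-\frac12)$ and $\pm(Z_i-Z_{i-1}^2)$, $1\le i\le k$. There are $O(L)$ gates, each with $O(L^2)$ thresholds.

If the remaining polynomials are all nonnegative, then $Z_i=2^{-2^i}$ for every $i$. In that case $p_1,p_2,p_3$ cannot all be nonnegative. Thus $\Lambda=S_L$.

(a) The only requirements of Definition 1 that depend on $\lambda$ concern the perturbed boxes. The others are preserved by positive linear combinations. The function built for a parameter $\lambda_0$ has $\dot V\le-18$ in those boxes, so it has $\dot V\le-1$ there for all $\lambda$ near $\lambda_0$.

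Cover $S_L$ by finitely many such neighbourhoods, with functions $V_i$ and a subordinate continuous partition of unity $\chi_i$. Then $\sum_i\chi_i(\lambda)V_i$ has $\dot V\le-1$ in the perturbed boxes. Replacing the $\chi_i$ by sufficiently close polynomials that are positive on $S_L$ proves (a).

(b) Let $\delta$ be the degree of such a family. Fix $Z_i=2^{-2^i}$ and set
$$g_1=V^\lambda(o_1)-V^\lambda(o_2),\qquad g_2=V^\lambda(o_2)-V^\lambda(o_3),\qquad g_3=V^\lambda(o_3)-V^\lambda(o_1).$$
These are polynomials in $(X,Y)$ of degree at most $\delta$, with sum zero. By (7), on $[-1,1]^2$ we have
$$g_1>0\ \text{ if }X\ge0,\qquad g_2>0\ \text{ if }Y\ge0,\qquad g_3>0\ \text{ if }XY\le-2^{-2^k}.\tag{9}$$

Each $g_j$ has fewer than $T=(\delta+2)^2$ terms. Put $R=2^{k-1}$. For $(a,b)\in[0,R]^2$, consider the four points $(\pm2^{-a},\pm2^{-b})$. A given term has the same absolute value at all four. Call $(a,b)$ *balanced* if two distinct nonzero terms of some $g_j$ have absolute values within a factor $T$ of each other there.

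We claim that every $(a,b)$ is balanced. Otherwise, the largest term of each $g_j$ determines its sign at all four points. Choose a term of greatest absolute value among all three polynomials, say in $g_i$.

Since the sum is zero, another polynomial $g_j$ contains the same monomial with the opposite sign and at least half the absolute value. As $T>2$, this must be the largest term of $g_j$. Hence $g_i$ and $g_j$ have opposite signs at all four points.

This contradicts (9). Indeed, $g_1$ and $g_2$ are both positive at the point with signs $(+,+)$. So are $g_1$ and $g_3$ at $(+,-)$, and $g_2$ and $g_3$ at $(-,+)$. The claim follows.

Each pair of terms is balanced on a strip $|\nu_1a+\nu_2b+\text{const}|\le\log_2T$, where $(\nu_1,\nu_2)$ is a nonzero integer vector. Such a strip covers an area of at most $2R\log_2T$ of the square. There are at most $3T^2/2$ pairs, and their strips cover the square. Therefore
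$$2^{k-1}=R\le3T^2\log_2T\le4(\delta+2)^5,$$
where we used $\log_2t\le2t/3$. This gives $\delta\ge2^{(L-7)/5}-2$. ∎

**Remark 4.** Part (b) uses only the values of $V^\lambda$ at three points. It therefore applies to any family of functions that is polynomial in $\lambda$ at each state and strictly decreases along moving solutions. Finer fixed partitions and higher degrees in $x$ do not avoid the bound. ∎

## VIII. EXAMPLE

Take $L=2$ and the ring of Fig. 1, with $p_1=\lambda_1-\frac13$ and $p_2=\lambda_2-\frac13$. An affine polynomial needs only one addition. We can thus take $q=3$ and $b_1^\pm=10^{-3}p_j$ in $Q_j$. The errors in (4) are then below $0.03<1/9$, and
$$\Lambda=\{\lambda_1<\tfrac13\}\cup\{\lambda_1>\tfrac23\}.$$
Both extremal systems have a PWQ-LF, their production rates differ by at most $10^{-3}$, and the STG is constant along the segment. Yet every system in the open middle third has an attracting limit cycle.

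Alternatively, take a single gate for $p=-(2\lambda_1^2-1)^2$. The network has rational data, and $\Lambda$ omits only the point $\lambda_1=1/\sqrt2$. Every rational sample of the parameter then has a PWQ-LF, although robust existence fails.

## IX. CONCLUSIONS AND FUTURE WORK

Under a fixed STG, the relatively open Lyapunov sets are exactly the relatively open semialgebraic subsets of the simplex, and two genes realize them all. The conditions of [1] remain valid sufficient tests. However, no extension of them with bounded degree in $\lambda$ can be necessary for the robust existence of strict PWQ-LFs.

We have not determined which non-open semialgebraic sets occur. Our networks also use self-regulation, several equilibria, and a number of thresholds that grows with the description of the set. It would be interesting to classify the Lyapunov sets of networks with a single equilibrium, or with one threshold per gene.
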